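\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}
\title{Exchange Rates Between Channels in\\ Composite Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many outputs of a quantum channel $\cM$ can replace one output of a channel $\cN$ in every composite hypothesis test, where each copy may carry a classical label. Existing sample complexity bounds answer this only up to factors that grow with the uncertainty sets or the dimension. We determine this exchange rate exactly for every $\cN$ and every surjective $\cM$, a class that includes all invertible channels. It is a single-copy ratio of two quantum Fisher informations, minimized over the weight of a geometric mean. At this rate, every test on any number of copies can be converted, and its error probabilities at most double. Below it, some problems are solved almost perfectly through $\cN$, while $\cM$ does almost no better than guessing. As an application, we show that for states of condition number at most $\kappa$, conjugating half of the copies saves a factor of exactly $\sqrt\kappa$ in the best case. Finally, we apply the results to locally differentially private channels, which turn out not to be ranked by their output fidelities.
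\end{abstract}

\section{Introduction}
In quantum hypothesis testing (QHT), a tester measures $n$ copies of an unknown state in order to choose between two hypotheses. If each hypothesis is a single state, the number of copies needed is fixed, up to a constant factor, by the fidelity of the two states \cite{cheng}. If the hypotheses are \emph{uncertainty sets} of $m_1$ and $m_2$ states, Simpson, Palias and Jose \cite{spj} showed that the largest fidelity between the sets fixes it up to a factor of order $\ln(m_1m_2)$. For infinite sets their bound depends on the dimension.

The states often reach the tester through a channel, either because of noise or because privacy requires it \cite{chr,nw,yoshida}. In \cite[Sec.~IV]{spj} both uncertainty sets are sent through a private channel, and the channel is judged by the largest fidelity between its outputs. This suggests a question about the channels themselves. \emph{How many outputs of a channel $\cM$ are enough to replace one output of a channel $\cN$, whatever the composite test?} The bounds above cannot settle it, since their slack grows with the uncertainty sets.

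For classical channels, the tool for such comparisons is the less-noisy order \cite{km}. It is characterized by $\chi^2$-divergences \cite{mp} and it tensorizes \cite{pw}, so pairs of inputs control all problems. The tensorization proof conditions on the other outputs, and this step is unavailable when those outputs are quantum. Quantum channels have been compared through divergences and estimation \cite{hrf,bgsw,hirche}, with reference systems or regularization used to obtain tensorization. Another line of work asks when copies of one family of states can be converted into copies of another \cite{mpst,yt}. We will see that composite testing can demand much more than pairwise comparison, and much less than conversion.

This paper determines the \textbf{exchange rate between two channels in composite QHT}. We let each copy carry a classical label that the channels do not touch. For every $\cN$ and every surjective $\cM$, the rate equals
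\begin{equation}\label{eq:main}
\Lambda=\min_{0\le t\le1}\sup_{\rho,X}
\frac{\tr\bigl[\cN(X)^\dagger\cN(\rho)^{t-1}\cN(X)\cN(\rho)^{-t}\bigr]}
{\tr\bigl[\cM(X)^\dagger\cM(\rho)^{-1}\cM(X)\bigr]},
\end{equation}
where $\rho$ is a full-rank state and $X$ is a complex matrix. To our knowledge, this rate has not been considered before. Our contributions are the following. First, we prove a strong converse for all channels: below the rate $\Lambda$, the error can rise from almost $0$ to almost $1/2$. Second, for surjective $\cM$ we turn every test on $n$ outputs of $\cN$ into a test on $\lceil\Lambda n\rceil$ outputs of $\cM$ with at most twice the error. The conversion does not depend on the uncertainty sets and applies equally without labels. Third, we find the exact worth of complex-conjugate copies, which can give exponential advantages in learning \cite{kwm}. It is the square root of the condition number. Lastly, we compute the rate between private depolarizing channels, and we bound the cost of tightening privacy in any composite test, with no dependence on cardinality or dimension.

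Several ingredients are borrowed. The upper bound applies an inverse channel inside a $U$-statistic, as is done for classical shadows \cite{hkp}, and analyses it by Hoeffding's decomposition \cite{hoeffding,gb}. Kunisky \cite{kunisky} used that decomposition to relate classical channels through their Fisher information. Weighted geometric means were brought into composite QHT in \cite{msw}. Lemma~\ref{lem:tensor} below is a close relative of their characterization by tensor powers in \cite{fmvw}, and our proof of it uses weights in the style of Nussbaum and Szko\l a \cite{ns}. Hiding the hypothesis in rare collisions is a standard device in classical property testing \cite{rrss}.

\section{Problem Setting}
\subsection{Notation}
All spaces are finite-dimensional. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity and $\rho^T$ for the transpose in a fixed basis. The condition number of a state is the ratio of its largest eigenvalue to its smallest. Let $\tau$ be a full-rank state with eigenvalues $\tau_a$, and let $Y$ be a complex matrix with entries $Y_{ab}$ in an eigenbasis of $\tau$. For $t\in[0,1]$, put
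\begin{align}
J_t(\tau,Y)&:=\tr(Y^\dagger\tau^{t-1}Y\tau^{-t})=\sum_{a,b}\frac{|Y_{ab}|^2}{\tau_a^{1-t}\tau_b^{t}},\label{eq:J}\\
Q(\tau,Y)&:=\sum_{a,b}\frac{2|Y_{ab}|^2}{\tau_a+\tau_b}.\label{eq:Q}
\end{align}
Here $J_0$ is the right logarithmic derivative Fisher information, and for Hermitian $Y$ the forms $J_t$ give the $\chi^2$-divergences of \cite{temme}. Each $J_t$ is multiplicative under tensor products, and $\ln J_t$ is convex in $t$ when $Y\ne0$. The form $Q$ is the Bures metric \cite{hubner}: for traceless Hermitian $Y$, as $x\to0$,
\begin{equation}\label{eq:bures}
-\ln F(\tau+xY,\tau-xY)=\tfrac12x^2Q(\tau,Y)+o(x^2).
\end{equation}
For a map $\cN$ we abbreviate $J_t(\cN(\rho),\cN(X))$ to $J_t^{\cN}(\rho,X)$, and likewise for $Q$. If $\rho$ and $X$ act on several systems, $\cN$ is applied to each of them.

\subsection{Composite QHT Through a Channel}
Let $\cM$ and $\cN$ be channels on $d\times d$ matrices. Our main theorems use only that they are linear, positive and trace-preserving. We restrict the output spaces so that $\cM(I)$ and $\cN(I)$ are invertible. We also fix a nonempty set $\cS$ of admissible input states, equal to the closure of its interior $\cS^\circ$ within the Hermitian matrices of unit trace. Unless stated otherwise, $\cS$ contains all states.

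A \emph{labelled state} has the form
\begin{equation}
\varrho=\bigoplus_{k=1}^Kq_k\rho_k,\qquad\rho_k\in\cS,
\end{equation}
where $q$ is a probability vector. The label $k$ may record, for example, which device emitted the copy. It is not affected by the channel, so $\cN(\varrho)=\bigoplus_kq_k\cN(\rho_k)$. The setting of \cite{spj} is the case $K=1$.

Let $\cD_1,\cD_2$ be sets of labelled states with a common $K$, and let $p\in(0,1)$ be a prior. The min-max error with $n$ outputs of $\cN$ is
\begin{multline}
P_e^{\cN}(n):=\inf_{0\preceq\Pi\preceq I}\ \sup_{\varrho_i\in\cD_i}\Bigl[p\tr\bigl((I-\Pi)\cN(\varrho_1)^{\otimes n}\bigr)\\
+(1-p)\tr\bigl(\Pi\,\cN(\varrho_2)^{\otimes n}\bigr)\Bigr].
\end{multline}
It is non-increasing in $n$, because copies can be discarded.

\begin{definition}[Sample Complexity]
For $\delta>0$, let $n^\ast_{\cN}(\delta):=\inf\{n\ge1:P_e^{\cN}(n)\le\delta\}$.
\end{definition}

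\subsection{The Exchange Rate}
\begin{definition}[Exchange Rate]\label{def:rate}
A number $C\ge1$ is \emph{achievable} if for every $\delta'>0$ there is a $\delta>0$ such that
\begin{equation*}
n^\ast_{\cM}(\delta')\le\lceil C\,n^\ast_{\cN}(\delta)\rceil
\end{equation*}
for all $K$, $p$, $\cD_1$ and $\cD_2$. The exchange rate $R(\cM|\cN)$ is the infimum of the achievable numbers, and is $+\infty$ if there are none.
\end{definition}

We take $C\ge1$ because the two channels are equally good for hypotheses that concern only the label. To describe the rate, define
\begin{equation}\label{eq:Lambda}
\Lambda_t:=\sup_{\rho\in\cS^\circ}\ \sup_{X\in\mathbb C^{d\times d}}\frac{J_t^{\cN}(\rho,X)}{J_0^{\cM}(\rho,X)},\qquad
\Lambda:=\min_{t\in[0,1]}\Lambda_t,
\end{equation}
with $0/0=0$ and $c/0=+\infty$ for $c>0$. The elementary facts below are checked in Appendix~\ref{app:remark}.

\begin{remark}\label{rem:basic}
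The minimum in \eqref{eq:Lambda} is attained. Each $\Lambda_t$ is the larger of $1$ and the supremum over traceless $X$. If $\ker\cM\not\subseteq\ker\cN$, then $\Lambda=+\infty$. If all outputs of $\cM$ commute, then $\Lambda=\Lambda_{1/2}$.
\end{remark}

\section{Main Results: Exchange Rate Bounds}
We first show that $\Lambda$ governs the Bures metric on tensor powers of the channels. We use this to prove the lower bound, then prove the matching upper bound, and close the section with an application.

\subsection{Analysis of the Bures Metric on Tensor Powers}
\begin{lemma}\label{lem:tensor}
Let $1\le C<\Lambda$ and $\zeta>0$. There are $j\ge2$, states $\rho_1,\dots,\rho_j\in\cS^\circ$ and traceless matrices $X_1,\dots,X_j$ such that $\Omega=\bigotimes_i\rho_i$, $X=\bigotimes_iX_i$ and $W=\frac12(X+X^\dagger)$ satisfy
\begin{equation}\label{eq:gap}
C^j\,Q^{\cM}(\Omega,W)<\zeta\,Q^{\cN}(\Omega,W).
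\end{equation}
\end{lemma}
\begin{IEEEproof}
We first find a product $\Omega_0$ of $j_0$ states in $\cS^\circ$ and a product $X_0$ of $j_0$ traceless matrices with
\begin{equation}\label{eq:seed}
\min_{t\in[0,1]}J_t^{\cN}(\Omega_0,X_0)>C^{j_0}J_0^{\cM}(\Omega_0,X_0).
\end{equation}
If $\ker\cM\not\subseteq\ker\cN$, take $j_0=1$ and $X_0\in\ker\cM\setminus\ker\cN$, which is traceless because $\cM$ preserves the trace.

Otherwise, Remark~\ref{rem:basic} gives, for each $t$, a state $\rho\in\cS^\circ$ and a traceless matrix for which the function $f(s)=\ln(J_s^{\cN}/J_0^{\cM})$ exceeds $\ln C$ at $s=t$. Each such $f$ is finite, continuous and convex. By compactness, finitely many of them satisfy $\max_rf_r>\ln C$ on $[0,1]$. By the minimax theorem \cite{sion}, some convex combination satisfies $\sum_rw_rf_r>\ln C$ on $[0,1]$. The inequality is strict on a compact set, so the weights can be taken rational, with common denominator $j_0$. Use the $r$-th pair in $w_rj_0$ tensor factors. Multiplicativity of $J_t$ then gives \eqref{eq:seed}.

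Now put $\Omega=\Omega_0^{\otimes\ell}$, $X=X_0^{\otimes\ell}$ and $j=\ell j_0$. Let $\tau$ and $Y$ be the images of $\Omega_0$ and $X_0$ under $\cN^{\otimes j_0}$. On the pairs $(a,b)$ with $Y_{ab}\ne0$, define
\[
P_0(a,b)=|Y_{ab}|^2/\tau_a,\qquad P_1(a,b)=|Y_{ab}|^2/\tau_b,
\]
so that $\sum P_0^{1-t}P_1^t=J_t^{\cN}(\Omega_0,X_0)$. Since $\min\{1/x,1/y\}\le2/(x+y)\le2/x$ for $x,y>0$, we get
\begin{align}
Q^{\cN}(\Omega,X)&\ge\sum\min\{P_0^{\otimes\ell},P_1^{\otimes\ell}\}\nonumber\\
&\ge e^{-o(\ell)}\min_tJ_t^{\cN}(\Omega_0,X_0)^\ell,\label{eq:chernoff}\\
Q^{\cM}(\Omega,X)&\le2J_0^{\cM}(\Omega_0,X_0)^\ell.\nonumber
\end{align}
Step \eqref{eq:chernoff} is the classical Chernoff lower bound, which Appendix~\ref{app:chernoff} proves for unnormalized weights. By \eqref{eq:seed}, the ratio $C^jQ^{\cM}(\Omega,X)/Q^{\cN}(\Omega,X)$ tends to $0$ as $\ell\to\infty$.

Finally, write $X=W+\mathrm iW'$ with $W,W'$ Hermitian. The weights in \eqref{eq:Q} are symmetric and both maps preserve Hermiticity, so $Q(\Omega,X)=Q(\Omega,W)+Q(\Omega,W')$ for either map. Replacing $X_1$ by $-\mathrm iX_1$ turns $W$ into $W'$, so we may assume $Q^{\cN}(\Omega,W)\ge\frac12Q^{\cN}(\Omega,X)$. As $Q^{\cM}(\Omega,W)\le Q^{\cM}(\Omega,X)$, inequality \eqref{eq:gap} holds for large $\ell$.
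\end{IEEEproof}

\subsection{Lower Bound on the Exchange Rate}
Lemma~\ref{lem:tensor} concerns correlated inputs to $j$ uses of a channel, whereas the tester receives identical copies. The next proof builds a composite problem in which these correlated inputs appear whenever $j$ related labels are all observed. Multiplying the number of copies by $C$ multiplies the number of such events by $C^j$.

\begin{theorem}\label{th:lower}
Let $\cM,\cN$ be arbitrary, $1\le C<\Lambda$, $\eta\in(0,\frac12)$ and $p=\frac12$. There are an integer $n$ and finite sets $\cD_1,\cD_2$ of states with uniformly distributed labels such that
\begin{equation}\label{eq:lower}
P_e^{\cN}(n)\le\eta\quad\text{and}\quad P_e^{\cM}(\lceil Cn\rceil)\ge\tfrac12-\eta.
\end{equation}
Consequently, $R(\cM|\cN)\ge\Lambda$.
\end{theorem}
\begin{IEEEproof}
Put $\theta=\eta^2/2$ and apply Lemma~\ref{lem:tensor} with $\zeta=\theta^2/\ln(1/\theta)$.

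\emph{One block.} For a cube root of unity $z$, let
\[
\rho_i(z)=\rho_i+\gamma\,(zX_i+\bar zX_i^\dagger).
\]
This lies in $\cS$ for small $\gamma>0$. On $j$-tuples of cube roots of unity, consider the two distributions
\[
\pi_\pm(z_1,\dots,z_j)=3^{-j}\bigl(1\pm\operatorname{Re}(z_1\cdots z_j)\bigr).
\]
Under either one, any $j-1$ coordinates are independent and uniform. For uniform $z$ we have $\E z=\E z^2=0$. Hence $\E\rho_i(z)=\rho_i$, $\E\,\bar z\rho_i(z)=\gamma X_i$ and $\E\,z\rho_i(z)=\gamma X_i^\dagger$, which gives
\[
\Omega_\pm:=\E_{\pi_\pm}\bigotimes_{i=1}^j\rho_i(z_i)=\Omega\pm\gamma^jW.
\]
Let $\xi_{\cN}=-\ln F(\cN^{\otimes j}(\Omega_+),\cN^{\otimes j}(\Omega_-))$, and define $\xi_{\cM}$ in the same way. By \eqref{eq:bures}, as $\gamma\to0$ we have $\xi_{\cN}\to0$ and $\xi_{\cM}/\xi_{\cN}\to Q^{\cM}(\Omega,W)/Q^{\cN}(\Omega,W)$. By \eqref{eq:gap}, we can therefore fix $\gamma$ so that $u:=\ln(1/\theta)/\xi_{\cN}$ satisfies
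\begin{equation}\label{eq:u}
2/\theta<u<\infty,\qquad C^ju\,\xi_{\cM}<\theta^2.
\end{equation}

\emph{Many blocks.} Take $K=jB$ equally likely labels $(b,i)$, with $b\le B$ and $i\le j$. The labels sharing a value of $b$ form a block. Label $(b,i)$ carries the state $\rho_i(z_{b,i})$. Under hypothesis $\pm$, the tuples $z_b$ are drawn independently from $\pi_\pm$, once for all copies. We first bound the Bayes error of this problem with equal priors. Let $B\to\infty$, and set
\[
n=\lceil jB(2u/B)^{1/j}\rceil,\qquad N=\lceil Cn\rceil.
\]
Call a block \emph{clean} if each of its labels is observed exactly once, and let $V$ count the clean blocks. Appendix~\ref{app:count} shows that $\E V$ and $\Var V$ tend to $2u$ with $n$ copies, and to $2C^ju$ with $N$ copies. It also shows that, with probability tending to one, every block that is not clean has an unobserved label.

Condition on the observed labels, whose distribution does not depend on the hypothesis. After averaging over $z$, the state is a tensor product over blocks. A clean block holds the image of $\Omega_\pm$. A block with an unobserved label holds the same state under both hypotheses. By the Fuchs--van de Graaf inequalities \cite{fvdg}, the optimal error for $v$ copies of two states of fidelity $e^{-\xi}$ lies between $\frac12-\frac12\sqrt{2v\xi}$ and $\frac12e^{-v\xi}$.

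With $n$ outputs of $\cN$, use only the clean blocks. By Chebyshev's inequality, the Bayes error is at most
\[
\tfrac12\Pr[V<u]+\tfrac12e^{-u\xi_{\cN}}\le\tfrac1u+\tfrac\theta2+o(1).
\]
With $N$ outputs of $\cM$, Jensen's inequality shows that the Bayes error is at least
\[
\tfrac12-\tfrac12\sqrt{2\xi_{\cM}\E V}-o(1)=\tfrac12-\sqrt{C^ju\,\xi_{\cM}}-o(1).
\]
By \eqref{eq:u}, for large $B$ the first error is at most $\theta$ and the second is at least $\frac12-\theta$.

\emph{From priors to sets.} Fix such a $B$ and a Bayes-optimal test on $n$ outputs of $\cN$. Among the finitely many labelled states above, let $\cD_1$ contain those on which this test answers $+$ with probability at least $1-\eta$. Define $\cD_2$ likewise for the answer $-$. Then $P_e^{\cN}(n)\le\eta$. By Markov's inequality, the mass of the $+$ prior outside $\cD_1$ and the mass of the $-$ prior outside $\cD_2$ sum to at most $2\theta/\eta=\eta$. In particular, both sets are nonempty. The Bayes error of any test thus exceeds its worst-case error on $\cD_1,\cD_2$ by at most $\eta/2$, and so
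\[
P_e^{\cM}(N)\ge\tfrac12-\theta-\tfrac\eta2\ge\tfrac12-\eta.
\]
Since $\eta$ is arbitrary, no $\delta$ works for $\delta'=\frac14$ in Definition~\ref{def:rate}, and $C$ is not achievable.
\end{IEEEproof}

\subsection{Upper Bound on the Exchange Rate}
We call $\cM$ \emph{surjective} if its range $\mathfrak B=\{\cM(X):X\in\mathbb C^{d\times d}\}$ is a full matrix algebra or a direct sum of such algebras. Examples are all invertible channels, generic channels whose output dimension is at most $d$, and measurements whose elements are linearly independent.

For a full-rank state $\tau$, we give observables the inner product
\begin{equation}
\langle A,A'\rangle_{\tau,t}:=\tr(A^\dagger\tau^{1-t}A'\tau^t),
\end{equation}
with norm $\|\cdot\|_{\tau,t}$. By Cauchy--Schwarz in an eigenbasis of $\tau$,
\begin{equation}\label{eq:cs}
|\tr(A^\dagger Y)|^2\le\|A\|_{\tau,t}^2\,J_t(\tau,Y).
\end{equation}
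If $A$ is Hermitian, then $|A_{ab}|=|A_{ba}|$, and the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\|A\|_{\tau,t}^2\le\sum_{a,b}\bigl((1-t)\tau_a+t\tau_b\bigr)|A_{ab}|^2=\tr(\tau A^2).
\end{equation}
We will apply \eqref{eq:amgm} once, to the entire $n$-copy test. This is why we are free to choose $t$, and also why all labels must share the same $t$.

\begin{lemma}\label{lem:phi}
Let $\cM$ be surjective and $\Lambda_t<\infty$. There is a linear, unital, Hermiticity-preserving map $\Phi$, from matrices on the output of $\cN$ to $\mathfrak B$, with the following property. For every $\rho\in\cS^\circ$ and every $A$, the states $\sigma=\cM(\rho)$ and $\tau=\cN(\rho)$ satisfy
\begin{equation}\label{eq:phi}
\tr(\sigma\Phi(A))=\tr(\tau A),\quad\|\Phi(A)\|_{\sigma,0}^2\le\Lambda_t\|A\|_{\tau,t}^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\Lambda_t<\infty$, we have $\ker\cM\subseteq\ker\cN$. Hence $\cN=\mathcal L\circ\cM$ for a unique linear map $\mathcal L$ on $\mathfrak B$. This map preserves traces and adjoints, and $J_t(\tau,\mathcal L(Y))\le\Lambda_tJ_0(\sigma,Y)$ for all $Y\in\mathfrak B$. Let $\Phi$ be its Hilbert--Schmidt adjoint. Then $\Phi$ is unital, preserves Hermiticity and satisfies the first identity. The matrix $Y=\sigma\Phi(A)$ lies in the algebra $\mathfrak B$, and $J_0(\sigma,Y)=\|\Phi(A)\|_{\sigma,0}^2$. By \eqref{eq:cs},
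\begin{align*}
\|\Phi(A)\|_{\sigma,0}^2&=\tr(\Phi(A)^\dagger Y)=\tr(A^\dagger\mathcal L(Y))\\
&\le\sqrt{\Lambda_t}\,\|A\|_{\tau,t}\|\Phi(A)\|_{\sigma,0},
\end{align*}
which proves the inequality.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Let $\cM$ be surjective, $\Lambda<\infty$ and $N\ge\Lambda n$. For every $K$ and every test $0\preceq\Pi\preceq I$ on $n$ labelled outputs of $\cN$, there is a test $0\preceq\Pi'\preceq I$ on $N$ labelled outputs of $\cM$ such that, for every labelled state $\varrho$,
\begin{equation}\label{eq:transfer}
\begin{aligned}
\tr\bigl(\Pi'\cM(\varrho)^{\otimes N}\bigr)&\le2\tr\bigl(\Pi\,\cN(\varrho)^{\otimes n}\bigr),\\
\tr\bigl((I-\Pi')\cM(\varrho)^{\otimes N}\bigr)&\le2\tr\bigl((I-\Pi)\cN(\varrho)^{\otimes n}\bigr).
\end{aligned}
\end{equation}
Hence $n^\ast_{\cM}(2\delta)\le\lceil\Lambda\,n^\ast_{\cN}(\delta)\rceil$ for all $p$, $\delta$, $\cD_1$ and $\cD_2$. Together with Theorem~\ref{th:lower}, this shows that
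\begin{equation}
R(\cM|\cN)=\Lambda\quad\text{for every surjective }\cM.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose $t$ with $\Lambda_t=\Lambda$, and let the map $\Phi$ of Lemma~\ref{lem:phi} act separately on each label. Dephasing the labels of $\Pi$ and averaging it over permutations of the copies changes none of its probabilities. We may therefore assume that $\Pi$ is block diagonal in the labels and permutation invariant. Define
\begin{equation}\label{eq:ustat}
T=\binom Nn^{-1}\sum_{U\subseteq[N],\,|U|=n}\bigl(\Phi^{\otimes n}(\Pi)\bigr)_U,
\end{equation}
where the subscript places the operator on the copies in $U$ and the identity elsewhere. The operator $T$ is Hermitian and does not depend on $\varrho$. Set $\Pi'=g(T)$, where $g(x)=x^2/(x^2+(1-x)^2)$. The denominator is at least $\frac12$, so for real $x$,
\begin{equation}\label{eq:round}
0\le g(x)\le2x^2,\qquad0\le1-g(x)\le2(1-x)^2.
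\end{equation}

By continuity, it suffices to prove \eqref{eq:transfer} when all $q_k>0$ and all $\rho_k\in\cS^\circ$. Put $\tau=\cN(\varrho)$ and $\sigma=\cM(\varrho)$. For $A=\bigoplus_kA_k$ we have $\|A\|_{\tau,t}^2=\sum_kq_k\|A_k\|_{\cN(\rho_k),t}^2$, and similarly for $\sigma$. Thus \eqref{eq:phi} holds for these $\tau$ and $\sigma$.

Call $A$ centred if $\tr(\tau A)=0$, that is, if $\langle I,A\rangle_{\tau,t}=0$. Split each tensor factor into the multiples of $I$ and the centred operators. This gives the orthogonal expansion
\[
\Pi=\sum_{S\subseteq[n]}(H_{|S|})_S,\qquad\|\Pi\|_{\tau^{\otimes n},t}^2=\sum_{j=0}^n\binom nj\|H_j\|_{\tau^{\otimes j},t}^2,
\]
where $H_j$ is a permutation-invariant operator on $j$ copies, centred in each factor. A set $S\subseteq[N]$ of size $j$ lies in a fraction
\[
c_j=\binom nj\Big/\binom Nj\le(n/N)^j\le\Lambda^{-j}
\]
of the sets $U$ in \eqref{eq:ustat}. Since $\Phi$ is unital,
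\[
T=\sum_{j=0}^nc_j\sum_{S\subseteq[N],\,|S|=j}\bigl(\Phi^{\otimes j}(H_j)\bigr)_S.
\]
By \eqref{eq:phi}, $\Phi$ sends operators centred for $\tau$ to operators centred for $\sigma$. The terms of this sum are therefore orthogonal for $\langle\cdot,\cdot\rangle_{\sigma^{\otimes N},0}$. Norms of maps between Hilbert spaces multiply under tensor products, so
\begin{align*}
\tr(\sigma^{\otimes N}T^2)&=\sum_{j=0}^n\binom Njc_j^2\,\|\Phi^{\otimes j}(H_j)\|_{\sigma^{\otimes j},0}^2\\
&\le\sum_{j=0}^n\binom njc_j\Lambda^j\,\|H_j\|_{\tau^{\otimes j},t}^2\\
&\le\|\Pi\|_{\tau^{\otimes n},t}^2\le\tr(\tau^{\otimes n}\Pi^2)\le\tr(\tau^{\otimes n}\Pi),
\end{align*}
where the last line uses \eqref{eq:amgm}. With \eqref{eq:round}, this gives the first inequality in \eqref{eq:transfer}. Replacing $\Pi$ by $I-\Pi$ replaces $T$ by $I-T$, which gives the second.
\end{IEEEproof}

Since \eqref{eq:transfer} controls the two kinds of error separately, it also applies to asymmetric testing and to error exponents.

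Two cases of the formula are worth noting. If $\cM$ is a measurement with linearly independent elements, the optimal weight is $t=\frac12$ by Remark~\ref{rem:basic}. The cost of measuring each copy is then set by $J_{1/2}$, which can be far larger than the Bures metric. If instead a quantum system of dimension at least two bypasses both channels, the theorems apply to $\id\otimes\cM$ and $\id\otimes\cN$. Inputs $\operatorname{diag}(1-x,x)\otimes\rho$ with $x\to0$ and $X=|0\rangle\langle1|\otimes\rho$ give $\Lambda_t=\infty$ for $t>0$, so the rate is $\Lambda_0$.

\subsection{The Worth of Conjugate Copies}
Let $\cT(\rho)=\frac12\rho\oplus\frac12\rho^T$. This positive map conjugates each copy with probability $\frac12$ and reports whether it did so. It leaves every fidelity unchanged, so it improves simple tests by at most a constant factor. The next result involves no labels.

\begin{theorem}\label{th:conj}
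Let $\kappa>1$. In every dimension, all uncertainty sets of states with condition number at most $\kappa$ satisfy
\begin{equation}
n^\ast_{\id}(2\delta)\le\lceil\sqrt\kappa\,n^\ast_{\cT}(\delta)\rceil.
\end{equation}
For every $C\in[1,\sqrt\kappa)$ and $\eta\in(0,\frac12)$, there are an $n$ and finite sets of such states that satisfy \eqref{eq:lower} with $\cN=\cT$ and $\cM=\id$.
\end{theorem}
\begin{IEEEproof}
Let $\cS$ be the convex set of states with condition number at most $\kappa$. By \eqref{eq:J},
\[
J_t^{\cT}(\rho,X)=\tfrac12J_t(\rho,X)+\tfrac12J_{1-t}(\rho,X).
\]
All these forms are diagonal in the matrix units of an eigenbasis of $\rho$. On a unit $|a\rangle\langle b|$ with eigenvalue ratio $x=\rho_a/\rho_b$, the quotient $J_t^{\cT}/J_0$ equals $\frac12(x^t+x^{1-t})$. Hence
\begin{equation}\label{eq:conj}
\Lambda_t=\tfrac12(\kappa^t+\kappa^{1-t}),\qquad\Lambda=\sqrt\kappa.
\end{equation}
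The first claim is Theorem~\ref{th:upper} with $K=1$. For the second, apply Theorem~\ref{th:lower} with $d=2$. A uniformly labelled state is an ordinary state on $\mathbb C^{2K}$ whose eigenvalues lie between $1/(K(1+\kappa))$ and $\kappa/(K(1+\kappa))$. Transposing it transposes each block.
\end{IEEEproof}

Producing the conjugate copies would cost more. Suppose a channel maps $\rho^{\otimes N}$ to $\cT(\rho)^{\otimes n}$ for all $\rho\in\cS$. Differentiate in traceless directions and use that $J_0$ does not increase under channels \cite{lr}. This gives $N/n\ge\Lambda_0=(1+\kappa)/2$. The factors for matching fidelities, for composite testing and for exact conversion are thus $1$, $\sqrt\kappa$ and at least $(1+\kappa)/2$.

Theorem~\ref{th:conj} also applies to arbitrary states after smoothing. Suppose $P_e^{\cT}(n)\le\delta$, and replace each input by $I/d$ with probability $\delta/n$. This raises the error by at most $\delta$ and gives $\kappa\le dn/\delta$. So $\lceil\sqrt{d/\delta}\,n^{3/2}\rceil$ plain copies achieve error $4\delta$. The factor $\sqrt d$ is already needed for testing whether a pure state is real \cite{hbk}.

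\section{Differentially Private Composite QHT}
A channel $\cM$ is $\varepsilon$-locally differentially private ($\varepsilon$-LDPQ) if $\cM(\rho)\preceq e^\varepsilon\cM(\sigma)$ for all states $\rho,\sigma$ \cite{hrfdp}. Following \cite{spj}, let $n^\ast_\varepsilon(\delta)$ be the infimum of $n^\ast_{\cM}(\delta)$ over these channels. We first show that output fidelities cannot rank private channels, at any privacy level.

\begin{proposition}\label{prop:private}
For all $\varepsilon>0$ and $\kappa>1$ there are $\varepsilon$-LDPQ channels $\cM,\cN$ on a qubit such that $R(\cM|\cN)\ge\sqrt\kappa$, although
\[
F(\cM(\varrho),\cM(\varrho'))=F(\cN(\varrho),\cN(\varrho'))
\]
for all labelled states $\varrho,\varrho'$.
\end{proposition}
\begin{IEEEproof}
Let $\omega=\operatorname{diag}(\kappa,1)/(\kappa+1)$ and $\cM(\rho)=\lambda\rho+(1-\lambda)\omega$, where $\lambda/(1-\lambda)=\min\{1,e^\varepsilon-1\}/(\kappa+1)$. Put $\cN=\cT\circ\cM$. The map $\rho\mapsto\cM(\rho)^T$ has Choi matrix $\lambda\,\mathrm{SWAP}+(1-\lambda)I\otimes\omega\succeq0$, so $\cN$ is completely positive. Both channels are $\varepsilon$-LDPQ, because
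\[
(1-\lambda)\omega\preceq\cM(\rho)\preceq e^\varepsilon(1-\lambda)\omega.
\]
Their fidelities agree since $\cT$ preserves fidelity. At $\rho=\omega$ and $X=|0\rangle\langle1|$, the computation leading to \eqref{eq:conj} gives $\Lambda_t\ge\frac12(\kappa^t+\kappa^{1-t})\ge\sqrt\kappa$. Theorem~\ref{th:lower} completes the proof.
\end{IEEEproof}

We next consider the standard $\varepsilon$-LDPQ depolarizing channel
\[
\mathcal A_\varepsilon(\rho)=\lambda\rho+(1-\lambda)\frac Id,\qquad\lambda=\frac{e^\varepsilon-1}{e^\varepsilon+d-1}.
\]

\begin{theorem}\label{th:dep}
For $0<\varepsilon'\le\varepsilon$, we have $R(\mathcal A_{\varepsilon'}|\mathcal A_\varepsilon)=h_d(\varepsilon)/h_d(\varepsilon')$, where
\[
h_2(\varepsilon)=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad h_d(\varepsilon)=\frac{(e^\varepsilon-1)^2}{e^\varepsilon+d-1}\quad(d\ge3).
\]
\end{theorem}
\begin{IEEEproof}
Let $\lambda'\le\lambda$ be the two parameters. The channel $\mathcal A_{\varepsilon'}$ is invertible, so we compute $\Lambda$. By Remark~\ref{rem:basic} we may take $X$ traceless, and then the two channels multiply $X$ by $\lambda'$ and $\lambda$.

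Let $d\ge3$. We have $\mathcal A_{\varepsilon'}(\rho)\preceq\frac{1-\lambda'}{1-\lambda}\mathcal A_\varepsilon(\rho)$, and inversion reverses the operator order. Thus
\[
\Lambda_0\le\frac{\lambda^2(1-\lambda')}{\lambda'^2(1-\lambda)}=\frac{h_d(\varepsilon)}{h_d(\varepsilon')}.
\]
For every $t$, this value is approached by $\rho\to|1\rangle\langle1|$ and $X=|2\rangle\langle2|-|3\rangle\langle3|$.

Let $d=2$. By unitary covariance we may take $\rho=(I+rZ)/2$ with $|r|<1$ and $Z=\operatorname{diag}(1,-1)$. The directions $Z$, $|0\rangle\langle1|$ and $|1\rangle\langle0|$ are orthogonal for all the forms involved. After division by $\lambda^2/\lambda'^2$, their ratios are
\[
\frac{1-\lambda'^2r^2}{1-\lambda^2r^2}\quad\text{and}\quad\frac{1\pm\lambda'r}{(1\pm\lambda r)^{1-t}(1\mp\lambda r)^t}.
\]
Choose $t=\frac12(1-\lambda'/\lambda)$. A weighted geometric mean is at least the corresponding harmonic mean, so
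\[
(1\pm\lambda r)^{1-t}(1\mp\lambda r)^t\ge\frac{1-\lambda^2r^2}{1\mp\lambda'r}.
\]
For this $t$ the direction $Z$ therefore has the largest ratio. That ratio does not depend on $t$ and increases with $|r|$. Hence $\Lambda=\lambda^2(1-\lambda'^2)/(\lambda'^2(1-\lambda^2))$, and $\lambda^2/(1-\lambda^2)=h_2(\varepsilon)/4$.
\end{IEEEproof}

The function $h_2$ is the privacy factor that appears in the pairwise lower bounds of \cite{chr,spj}. For qubit depolarizing noise, Theorem~\ref{th:dep} shows that it controls all composite tests. The minimization over $t$ matters here, since $\Lambda_0$ exceeds the true rate by the factor $(1+\lambda)/(1+\lambda')$.

Our last result concerns the best private channel for a given problem, which need not be surjective.

\begin{theorem}\label{th:scale}
For all uncertainty sets, all $p,\delta\in(0,1)$ and all $0<\varepsilon'\le\varepsilon$,
\begin{equation}
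n^\ast_{\varepsilon'}(2\delta)\le\biggl\lceil e^\varepsilon\Bigl(\frac{e^\varepsilon-1}{e^{\varepsilon'}-1}\Bigr)^2n^\ast_\varepsilon(\delta)\biggr\rceil.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $n^\ast_\varepsilon(\delta)<\infty$ and let $\cN$ attain it. Put $\omega=\cN(I/d)$, $\lambda=(e^{\varepsilon'}-1)/(e^\varepsilon-1)$ and $\mathcal E(Y)=\lambda Y+(1-\lambda)\tr(Y)\,\omega$. Every output state of $\cM=\mathcal E\circ\cN$ is also an output state of $\cN$. For states $\rho,\sigma$, the privacy of $\cN$ therefore gives
\begin{align*}
\cM(\rho)-\cM(\sigma)&\preceq\lambda(1-e^{-\varepsilon})\cN(\rho)\\
&\preceq\lambda(e^\varepsilon-1)\cM(\sigma),
\end{align*}
so $\cM$ is $\varepsilon'$-LDPQ.

Now compare the invertible channel $\mathcal E$ with the identity, on the set $\cS$ of states $\tau\succeq e^{-\varepsilon}\omega$. This set contains all outputs of $\cN$. On it we have $\mathcal E(\tau)\preceq e^\varepsilon\tau$, and $\mathcal E$ multiplies traceless matrices by $\lambda$. Hence $\Lambda_0\le e^\varepsilon/\lambda^2$, and Theorem~\ref{th:upper} gives the claim.
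\end{IEEEproof}

For $\varepsilon\le1$ the factor is $\mathcal O(\varepsilon^2/\varepsilon'^2)$. Simple tests already require this order \cite{chr,nw}.

\section{Conclusion}
We determined the number of outputs of a surjective channel that replace one output of any other channel in composite QHT. The rate has the single-copy formula \eqref{eq:main}, holds at every sample size, and obeys a strong converse. Two cases remain open. If $\cM$ is not surjective, we have only the lower bound. Its proof works with $J_0^{\cM}$ replaced by any $J_s^{\cM}$, since $Q\le2J_s$, and we do not know whether the best of these bounds is tight. If the channels are fixed and labels are forbidden, Theorem~\ref{th:upper} still holds, but a smaller rate may suffice.

\appendix
\subsection{Proof of Remark~\ref{rem:basic}}\label{app:remark}
If $\cM(X)=0$ and $\cN(X)\ne0$, the ratio in \eqref{eq:Lambda} is infinite for all $t$. Otherwise $\Lambda_t$ is a supremum of continuous functions of $t$. It is then lower semicontinuous, and attains its minimum on $[0,1]$.

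Write $X=X'+c\rho$ with $c=\tr X$. For traceless $Y$, \eqref{eq:J} gives $J_t(\tau,Y+c\tau)=J_t(\tau,Y)+|c|^2$. The ratio at $X$ therefore equals
\[
\frac{J_t^{\cN}(\rho,X')+|c|^2}{J_0^{\cM}(\rho,X')+|c|^2},
\]
which is at most the larger of $1$ and the ratio at $X'$. The choice $X=\rho$ gives the value $1$.

Lastly, $J_t(\tau,Y^\dagger)=J_{1-t}(\tau,Y)$. If the outputs of $\cM$ commute, then $J_t^{\cM}$ does not depend on $t$, and replacing $X$ by $X^\dagger$ shows that $\Lambda_t=\Lambda_{1-t}$. By Cauchy--Schwarz, $J_{1/2}^2\le J_tJ_{1-t}$. Hence $\Lambda_{1/2}\le\Lambda_t$ for all $t$.

\subsection{Proof of \eqref{eq:chernoff}}\label{app:chernoff}
Let $P_0,P_1$ be positive functions on a set of $s$ points, and let $\nu$ be the empirical distribution of a sequence of length $\ell$. At least $(\ell+1)^{-s}e^{\ell H(\nu)}$ sequences share this empirical distribution, where $H$ is the Shannon entropy. Each has weight $\exp(\ell\sum\nu\ln P_i)$ under $P_i^{\otimes\ell}$. Empirical distributions become dense as $\ell\to\infty$, so
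\begin{multline*}
\liminf_{\ell\to\infty}\frac1\ell\ln\sum\min\{P_0^{\otimes\ell},P_1^{\otimes\ell}\}\\
\ge\max_\nu\min_{t\in[0,1]}\Bigl[H(\nu)+\sum\nu\ln(P_0^{1-t}P_1^t)\Bigr].
\end{multline*}
The bracket is continuous, concave in $\nu$ and affine in $t$, so the maximum and minimum can be exchanged. By the Gibbs variational principle, the maximum over $\nu$ is $\ln\sum P_0^{1-t}P_1^t$. This proves \eqref{eq:chernoff}.

\subsection{Counting Blocks in Theorem~\ref{th:lower}}\label{app:count}
Fix $j\ge2$. Draw $m$ independent uniform labels from $B$ blocks of $j$ labels, where $B(m/(jB))^j\to\mu\in(0,\infty)$ as $B\to\infty$. The two cases we need are $(m,\mu)=(n,2u)$ and $(m,\mu)=(N,2C^ju)$. Note that $m\to\infty$ and $m/B\to0$. Writing $(m)_j$ for the falling factorial, we have
\begin{align*}
\E V&=B\frac{(m)_j}{(jB)^j}\Bigl(1-\frac1B\Bigr)^{m-j}\to\mu,\\
\E[V(V-1)]&=B(B-1)\frac{(m)_{2j}}{(jB)^{2j}}\Bigl(1-\frac2B\Bigr)^{m-2j}\to\mu^2.
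\end{align*}
Hence $\Var V\to\mu$. If a block is not clean and all its labels are observed, it has received at least $j+1$ draws. The probability that some block receives that many is at most
\[
B\binom m{j+1}B^{-j-1}\le\frac mB\cdot j^j\cdot B\Bigl(\frac m{jB}\Bigr)^j\to0.
\]
\end{document}
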